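# Dynamic DBSCAN in O(d) Update Time with Bucket Overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a fully dynamic algorithm for hashing-based DBSCAN whose update time can be as small as the time needed to read one point. For $n$ points in $\mathbb R^d$ and density threshold $k$, Shin, Shomorony and Macgregor (2025) state an update time that grows linearly in $k$ and is $O(d\log^3 n+\log^4 n)$ at $k=\Theta(\log n)$. Our expected amortised update time is $O(d(\log\log n)^2)$ at that threshold. It is $O(d)$ for every $k=\Omega(\log n(\log\log n)^2)$, a range that includes all thresholds covered by their accuracy analysis. Core points are defined by the same rule. The clusters may differ from theirs, but they approximate exact DBSCAN equally well up to constant factors, and they recover the components of a density level set at the near-optimal rate. We also maintain their clustering exactly in $O(\log n(\log\log n)^2)$ time for every $k$ and every fixed dimension, and prove a nearly matching lower bound.

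## 1 INTRODUCTION

A density-based clustering describes a dataset by the connected pieces of the region where its points are concentrated. The standard method is DBSCAN (Ester et al., 1996), which finds the points having at least $k$ neighbours within a given radius and joins them to those neighbours. For suitable parameters it estimates the level sets of the underlying density at a near-optimal rate (Jiang, 2017). Esfandiari et al. (2021) obtained this rate in near-linear time by replacing balls with the buckets of $t=O(\log n)$ shifted grids.

Two difficulties arise when points are inserted and deleted: (1) one update can change the status of many other points, and (2) one deletion can split a cluster. The early dynamic algorithm of Ester et al. (1998) may search a whole cluster after a deletion. Gan and Tao (2017) maintain a graph on grid cells in a dynamic connectivity structure, and return a clustering that lies between two exact DBSCAN clusterings with nearby radii. Their update time is polylogarithmic for constant $d$, but depends exponentially on the dimension.

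More recently, Shin et al. (2025) proposed a dynamic form of the hashing algorithm, with stated update time $O(t^2k(d+\log n))$. To our knowledge this is the best bound so far that is polynomial in $d$. It equals $O(d\log^3n+\log^4n)$ for $t,k=\Theta(\log n)$, and they ask whether the logarithmic factors can be reduced. The dependence on $k$ is a second limitation. Near-optimal accuracy for a $\beta$-regular level set uses $k$ of order roughly $n^{2\beta/(2\beta+d)}$, and their update time is then polynomial in $n$.

We address both points with a data structure whose expected amortised update time is
$$O\Big(d+\frac{d\log n\,(\log\log n)^2}{k}\Big).$$
An update never visits another data point. It only changes counters, which belong to buckets and to intersections of two buckets, and an expander decides which intersections are counted. A connectivity structure is modified only when a counter crosses a randomly chosen threshold. We keep the core point rule of Shin et al. and change how core points are connected. We prove that the resulting clusters approximate DBSCAN on arbitrary data and estimate level sets on i.i.d. data. In fixed dimension, the near-optimal rate is attained with constant time per update and per query.

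Finally, we consider maintaining precisely the clusters defined by Shin et al. In fixed dimension we reduce their $O(k\log^3 n)$ bound to $O(\log n(\log\log n)^2)$. We also show that $\Omega(\log n/\log\log n)$ time per operation is necessary for this task already in dimension three.

## 2 PRELIMINARIES

The dataset is a multiset $X\subset\mathbb R^d$ that starts empty and never has more than $n$ points. The sequence of operations is arbitrary, but independent of the algorithm's random choices. Its length, $d$ and $t$ are at most polynomial in $n$, and $k\le n$. Stored points are accessed by pointers. "With high probability" means with probability $1-n^{-c}$ for any prescribed constant $c$.

We use a RAM with words of $w\ge\log_2 n$ bits. Arithmetic and rounding on coordinates take constant time, and a grid coordinate fits in a word. Throughout,
$$\Lambda:=\log n\,(\log\log n)^2.$$

### 2.1 DBSCAN

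Distances are Euclidean unless marked otherwise. We write $\mathcal B(S,r)$ for the closed $r$-neighbourhood of a point or set $S$, and $\mathrm{dist}_{\rm Haus}$ for the Hausdorff distance.

**Definition 1 (DBSCAN).** A point $x\in X$ is *$(k,r)$-dense* if $|X\cap\mathcal B(x,r)|\ge k$. Join every such point to all points of $X\cap\mathcal B(x,r)$. The clusters of $\mathrm{DBSCAN}(k,r)$ are the components of this graph that contain a dense point.

**Definition 2 (Level Set).** For a density $f$ and $\lambda>0$, let $L_f(\lambda):=\{x:f(x)\ge\lambda\}$.

### 2.2 Dynamic Connectivity

A *graph update* inserts or deletes an edge or an isolated vertex. The query $\mathrm{root}(v)$ returns an identifier of the component of $v$, valid until the next update.

**Lemma 1 (Huang et al., 2023; Henzinger and King, 1999).** *For $2\le b\le n$, an initially empty graph of size polynomial in $n$ can be maintained in $O(\Lambda+b\log n)$ expected amortised time per graph update, with $O(\log n/\log b)$ time per root query.*

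The Las Vegas structure of Huang et al. maintains a spanning forest in $O(\Lambda)$ expected amortised time, making at most one cut and one link per update. Lemma 1 follows by copying these changes to the Euler tour trees of arity $\Theta(b)$ of Henzinger and King. Vertices are taken from a pool. Whenever the number of vertices and edges exceeds the size of the pool, we double it and rebuild, which costs a constant factor overall.

## 3 DYNAMIC DBSCAN WITH BUCKET OVERLAPS

We use the hash functions of Esfandiari et al. (2021) and the core points of Shin et al. (2025).

**Definition 3 (Hash Functions).** For $t\ge2$ shifts $0\le\eta_1\le\dots\le\eta_t<2\varepsilon$, let
$$h_i(x):=\Big\lfloor\frac{x+\eta_i\mathbf 1}{2\varepsilon}\Big\rfloor\in\mathbb Z^d .$$
The cubes $Q_i(z):=h_i^{-1}(z)$ are called *buckets*. The shifts are *random* if they are $t$ independent uniform samples, in sorted order. They are *regular* if $\eta_i=2\varepsilon(i-1)/t$.

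**Definition 4 (Core Points).** A bucket is *heavy* if it contains at least $k$ points of $X$. The set $C$ of *core points* consists of the data points lying in some heavy bucket. The graph $H$ on $C$ joins two points whenever they share a bucket.

Shin et al. use random shifts, and their clusters of core points are the components of $H$. Regular diagonal shifts go back to Chan (1998). We always use one of these two kinds. Say that $h_i$ *splits* a set if it is not constant on it. The *width* of a finite set is the sum of the $d$ side lengths of its bounding box.

**Lemma 2.** *A fixed set of width at most $\varepsilon/16$ is split by at most $t/16$ of the hash functions. This always holds for regular shifts with $t\ge32d$, and holds with probability at least $1-e^{-t/512}$ for random shifts.*

Call the shifts *admissible* if they are regular with $t\ge32d$, or random with $t\ge c_0\log n$ for a large enough constant $c_0$. The cheaper option has $t=O(\min\{d,\log n\})$.

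We also need a standard fault-tolerance property of expanders, in the spirit of Alon and Chung (1988). Lemmas 2 and 3 are proved in Appendix A.

**Lemma 3.** *One can construct in $O(t)$ time a graph $K$ on $[t]$ with $O(t)$ edges such that, for every $I\subseteq[t]$ with $|I|\ge3t/4$, the induced graph $K[I]$ has a component with more than $5t/8$ vertices.*

Maintaining $H$ is expensive because one update can make $t$ buckets heavy. Each contains $k$ points, and each of those has $t$ buckets of its own. We avoid this by connecting two buckets when their *intersection* contains many points. An intersection is affected only by updates inside it. Recording the intersections of a cover is the idea behind nerve constructions such as Mapper (Singh et al., 2007). Here Lemma 3 lets us count only $O(t)$ intersections per point.

**Definition 5 (Active Regions).** An *overlap* is a set $Q_i(z)\cap Q_j(z')$ with $\{i,j\}\in E(K)$. A *region* is a bucket or an overlap, identified by its indices. Given an integer *slack* $1\le s\le\lceil k/2\rceil$, draw a single threshold $\kappa$ uniformly from $\{k-s+1,\dots,k\}$. A region is *active* if it contains at least $\kappa$ points of $X$.

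Note that $k/2<\kappa\le k$, and that both buckets of an active overlap are active.

**Definition 6 (Overlap Graph).** The vertices of $G$ are the $z\in\mathbb Z^d$ for which some $Q_i(z)$ is active. Two distinct vertices $z,z'$ are joined by

- an *overlap edge* if some overlap $Q_i(z)\cap Q_j(z')$ is active;
- a *face edge* if $\|z-z'\|_1=1$ and both $Q_1(z)$ and $Q_1(z')$ are active.

Overlap edges give the guarantee for arbitrary data, and face edges give the guarantee for level sets. Algorithm 1 maintains $G$. Vertices and edges carry multiplicities, and the structure of Lemma 1 is called only when a multiplicity changes between zero and one.

**Algorithm 1: OverlapDBSCAN**

```
Initialise(k, t, ε, s)
    Choose the shifts, build K, draw κ, and let G be empty.

AddPoint(x)
    for each region A containing x, buckets first:
        count(A) ← count(A) + 1
        if count(A) = κ: Activate(A)

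DeletePoint(x)
    for each region A containing x, overlaps first:
        if count(A) = κ: Deactivate(A)
        count(A) ← count(A) − 1

Activate(A)
    if A is the bucket Q_i(z):
        add the vertex z
        if i = 1: add {z,z'} for each z' = z ± e_j with Q_1(z') active
    if A is the overlap Q_i(z) ∩ Q_j(z') and z ≠ z':
        add {z,z'}

Deactivate(A)
    As Activate(A), in reverse order and removing instead of adding.

GetCluster(x)
    if no bucket containing x is heavy: return noise
    K_x ← the graph on [t] of the edges {i,j} of K
          for which Q_i(h_i(x)) ∩ Q_j(h_j(x)) is active
    if K_x has a component with more than t/2 vertices:
        i ← the least vertex of that component
    else:
        i ← the least index with Q_i(h_i(x)) heavy
    return G.root(h_i(x))
```

In both branches of GetCluster the selected bucket $Q_i(h_i(x))$ is active, since a component with more than $t/2\ge1$ vertices has no isolated vertex. Thus exactly the points of $C$ receive a label, and a *reported cluster* is a class of points with the same label. Once the initial choices are made, the reported clusters depend only on $X$ and not on the order of the updates.

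## 4 THEORETICAL RESULTS

### 4.1 Time Complexity

**Theorem 1.** *The procedures of Algorithm 1 can be implemented, correctly with high probability, within the following bounds.*

1. *Initialise takes $O(d+t)$ expected time.*
2. *AddPoint and DeletePoint take $O\big((d+t)(1+\Lambda/s)\big)$ expected amortised time.*
3. *GetCluster takes $O\big(t+\log n/\log(2+s/\log n)\big)$ time.*

*In particular, take admissible shifts with $t=O(\min\{d,\log n\})$ and let $s=\lceil k/2\rceil$. The update time is then $O(d(\log\log n)^2)$ for $k=\Theta(\log n)$ and $O(d)$ for $k=\Omega(\Lambda)$. The query time is $O(\log n)$.*

*Proof.* Rescale so that $2\varepsilon=1$. Writing down all the vectors $h_i(x)$ would take $dt$ time, so we represent $z\in\mathbb Z^d$ by the linear fingerprint
$$\phi(z):=\sum_{j=1}^d a_jz_j \bmod 2^W,$$
where the $a_j$ are independent and uniform modulo $2^W$.

Two distinct vectors arising in the algorithm differ in some coordinate $j$ by an integer $\Delta$ with $0<|\Delta|<2^{w+2}$. The residue $a_j\Delta$ is uniform on a subgroup of order at least $2^{W-w-1}$. Hence the two fingerprints agree with probability at most $2^{w+1-W}$. Only polynomially many vectors $h_i(x)$ and $h_1(x)\pm e_j$ arise. For a suitable $W=O(w)$, distinct vectors among them therefore have distinct fingerprints with high probability. We assume this from now on.

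We next compute all $t$ fingerprints of a point in $O(d+t)$ expected time. Let $\tau_j$ be the number of shifts smaller than $1-(x_j-\lfloor x_j\rfloor)$. Then $h_i(x)_j$ equals $\lfloor x_j\rfloor$ for $i\le\tau_j$ and $\lfloor x_j\rfloor+1$ for $i>\tau_j$. Consequently,
$$\phi(h_i(x))=\phi(\lfloor x\rfloor)+\sum_{j:\,\tau_j<i}a_j \pmod{2^W}.$$
We add each $a_j$ to entry $\tau_j$ of an array and take prefix sums.

To find $\tau_j$, divide $[0,1)$ into $t$ equal slots and store the number of shifts preceding each slot. At most one slot must then be scanned. It holds one shift in the regular case and one in expectation in the random case. Bucket sorting the shifts, building this table, drawing the $a_j$ and constructing $K$ take $O(d+t)$ expected time, which proves the first claim.

Nonempty regions are stored in a hash table, under keys of $O(1)$ words made from their indices and fingerprints. A point lies in $t+|E(K)|=O(t)$ regions and keeps pointers to them. All counters are thus updated in $O(d+t)$ expected amortised time.

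When a counter moves between $c-1$ and $c$, its region changes status only if $\kappa=c$. The counters do not depend on $\kappa$, so this has probability at most $1/s$. A change of status causes at most one graph update, except for the single bucket of $h_1$ containing the point. That bucket causes at most $2d+1$, and its neighbours are found from the fingerprints $\phi(z)\pm a_j$. Hence each insertion or deletion causes $O((d+t)/s)$ graph updates in expectation.

These graph updates are independent of the coins of the connectivity structure. We apply Lemma 1 with $b=\max\{2,\lfloor s/\log n\rfloor\}$. A graph update then costs $O(\Lambda+s)$, which proves the second claim. A query reads $O(t)$ counters, searches $K_x$ and makes one root query, which proves the third. ∎

**Remark 1 (Comparison to Shin et al., 2025).** With their $t=\Theta(\log n)$ random shifts, our core set is identical to theirs. For $s=\lceil k/2\rceil$, the factor multiplying $d+\log n$ in the update time drops from $k\log^2n$ to $1+\Lambda/k$, which is an improvement for every $k\ge1$.

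Their bound is not amortised. However, their deletion procedure does not search for replacement edges and can return incorrect components (Appendix B). Amortisation can also be removed from our result, by preallocating all tables and using the Monte Carlo connectivity structure of Gibb et al. (2015), whose worst-case update time is $O(\log^4n)$. The same proof then bounds the expected time of each individual update by $O((d+t)(1+\log^4n/s))$.

**Remark 2 (Memory).** The counters, pointers and hash functions occupy $O(d+nt)$ words. Each hash function has at most $2n/k$ active buckets, and each edge of $K$ has at most $2n/k$ active overlaps. The connectivity structure therefore holds only $O(n(d+t)/k)$ vertices and edges.

### 4.2 Correctness of Dynamic Updates

We now show that the reported clusters lie between two exact DBSCAN clusterings, a form of guarantee used by Gan and Tao (2017). Although $G$ is built with the lower threshold $\kappa$, both sides can use the threshold $k$ itself.

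**Theorem 2.** *Suppose the shifts are admissible. With high probability, the following hold after every update.*

1. *Every cluster of $\mathrm{DBSCAN}\big(k,\frac{\varepsilon}{32d}\big)$ is contained in a reported cluster. So is every cluster of $\mathrm{DBSCAN}\big(2k,\frac{\varepsilon}{32\sqrt d}\big)$.*
2. *Every reported cluster is contained in a cluster of $\mathrm{DBSCAN}(k,8\sqrt d\,\varepsilon)$.*

*Proof.* Call $x\in X$ *robust* if there is a set $I\subseteq[t]$ of size at least $3t/4$ such that, for all $i,j\in I$, at least $k$ points collide with $x$ under both $h_i$ and $h_j$.

A robust point is core, and $K[I]$ is a subgraph of $K_x$ because $\kappa\le k$. By Lemma 3, $K_x$ has a component $J_x$ with more than $5t/8$ vertices. The vertices $h_i(x)$ with $i\in J_x$ are connected in $G$ by overlap edges, and their component is the label of $x$.

Suppose $x$ and $y$ are robust and are separated by at most $t/4$ hash functions. Fewer than $3t/8+3t/8+t/4=t$ indices lie outside $J_x$, lie outside $J_y$, or separate the two points. Hence $h_i(x)=h_i(y)$ for some $i\in J_x\cap J_y$, and the two points have the same label.

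For the first claim, it suffices to show that $S=X\cap\mathcal B(c,r)$ lies in one reported cluster whenever $c$ is dense. We apply Lemma 2 only to polynomially many sets determined by the update sequence. With high probability its conclusion holds for all of them.

- Let $r=\varepsilon/(32d)$ and $|S|\ge k$. The width of $S$ is at most $2dr=\varepsilon/16$, so at least $15t/16$ hash functions are constant on $S$. Thus all points of $S$ are robust and have the same label.
- Let $r=\varepsilon/(32\sqrt d)$ and $|S|\ge2k$. Each pair in $S$ has width at most $2r\sqrt d=\varepsilon/16$, and so is split by at most $t/16$ hash functions. Fix $x\in S$. By averaging, at most $t/4$ hash functions separate $x$ from more than a quarter of $S$. Under any two of the others, at least $|S|/2\ge k$ points collide with $x$. Again all points of $S$ are robust and have the same label.

For the second claim, rescale so that $2\varepsilon=1$. The target radius is then $r=4\sqrt d$. Put $U(z):=z+(-1,1)^d$. This cube contains every $Q_i(z)$, so it contains more than $k/2$ data points whenever $z$ is a vertex of $G$. Also, adjacent vertices of $G$ are at $\ell_\infty$ distance one, since $h_i(x)\in\lfloor x\rfloor+\{0,1\}^d$ for every $i$.

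Let $x$ and $y$ have the same label. Both lie in heavy buckets, so both are $(k,r)$-dense. There is a path $z_0,\dots,z_\ell$ in $G$ with $x\in U(z_0)$ and $y\in U(z_\ell)$. If $\|z_0-z_\ell\|_\infty\le2$, then $\|x-y\|_\infty<4$ and the two points are joined directly.

Otherwise every $z_a$ is at $\ell_\infty$ distance at least two from one end of the path. Some vertex $z'$ of the path then satisfies $\|z_a-z'\|_\infty=2$. The cubes $U(z_a)$ and $U(z')$ are disjoint, so together they contain more than $k$ data points. These lie within $\ell_\infty$ distance four of every point of $U(z_a)$. Hence all data points in $U(z_a)$ are $(k,r)$-dense. Points in the same or consecutive cubes are within $\ell_\infty$ distance three. Choosing one data point from each cube gives a chain of dense points from $x$ to $y$. ∎

**Remark 3 (Comparison to the graph $H$).** The components of $H$ satisfy no better bounds, up to constant factors. Let $2\varepsilon=1$ and $u=(1,2,\dots,d)/d$. For every shift there is a coordinate $j$ in which $u_j$ and $u_j+1/d$ are rounded differently.

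- For $k>d$, take $k-d$ copies of $u$ and the $d$ points $u+e_j/d$. They form a cluster of $\mathrm{DBSCAN}(k,2\varepsilon/d)$, but $C$ is empty.
- Take $2k$ copies each of $u$ and $u+\mathbf 1/d$. They form one cluster of $\mathrm{DBSCAN}(2k,2\varepsilon/\sqrt d)$, but two components of $H$.
- Take $k$ copies each of $0$ and $\mathbf 1/2$. The two groups are $\sqrt d\,\varepsilon$ apart, but any shift below $1/2$ joins them in $H$.

### 4.3 Approximation of Density Level Sets

Consider a moment at which $X$ consists of $n$ independent samples from a density $f$. We bound the error of the core set, following the outline of Esfandiari et al. (2021) and Shin et al. (2025), and also the error of the individual clusters.

#### 4.3.1 Assumptions and Parameter Setup

Fix $\lambda>0$ and write $L=L_f(\lambda)$.

**Assumption 1.** The density $f$ is continuous on $\mathbb R^d$ and has compact support, and $L\neq\emptyset$.

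**Assumption 2 ($\beta$-regularity).** There are $\beta>0$, $0<R_1\le R_2$ and $0<\lambda_c<\lambda$ such that every $x$ with $\lambda-\lambda_c\le f(x)<\lambda$ satisfies
$$R_1\,\mathrm{dist}(x,L)^\beta\le\lambda-f(x)\le R_2\,\mathrm{dist}(x,L)^\beta .$$

Let $\delta\in(0,1)$ and $0<\gamma\le\min\{1/8,\lambda_c/(4\lambda)\}$. Set
$$\varepsilon:=\frac12\Big(\frac{k}{n\lambda(1-2\gamma)}\Big)^{1/d},\qquad s:=\lceil\gamma k\rceil,\qquad \rho:=\Big(\frac{4\gamma\lambda}{R_1}\Big)^{1/\beta}.$$
Let $D=2\sqrt d\,\varepsilon$ be the diameter of a bucket. We require
$$\gamma^2k\ge2\ln(nt/\delta)\qquad\text{and}\qquad R_2(3D)^\beta\le\gamma\lambda. \tag{1}$$
The second inequality implies $3D\le\rho$.

#### 4.3.2 Density Level Set Estimation

**Lemma 4.** *With probability at least $1-\delta$, every bucket on which $f\ge(1-\gamma)\lambda$ is heavy, and no bucket on which $f\le(1-4\gamma)\lambda$ is active.*

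*Proof.* Put $\mu=n\lambda(2\varepsilon)^d=k/(1-2\gamma)$, and fix one hash function. A bucket of the first kind has expected count at least $(1-\gamma)\mu$. By the Chernoff bound, its count is less than $(1-2\gamma)\mu=k$ with probability at most $e^{-\gamma^2\mu/2}$.

Finitely many buckets of the second kind meet the support. Starting from singletons, repeatedly merge two groups of them whose expected counts are both at most $(1-4\gamma)\mu/2$. Every final group has expected count at most $(1-4\gamma)\mu$, and all but at most one have expected count at least $\mu/4$. By Bernstein's inequality, the count of a group exceeds $(1-3\gamma)\mu$ with probability at most $e^{-\gamma^2\mu/2}$. If it does not, none of its buckets is active, because
$$(1-3\gamma)\mu\le(1-\gamma)k<\kappa.$$

The sets considered are disjoint, and $\mu\ge8$ by (1), so there are at most $4n/\mu+1\le n$ of them. Over all hash functions, the failure probability is at most $nt\,e^{-\gamma^2k/2}\le\delta$. ∎

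**Lemma 5.** *On the event of Lemma 4, every bucket contained in $\mathcal B(L,3D)$ is heavy, and every active bucket meets $\mathcal B(L,\rho)$.*

*Proof.* Let $y\in\mathcal B(L,3D)\setminus L$. If $f(y)<\lambda-\lambda_c$, then the segment from $y$ to a nearest point of $L$ contains a point of density $\lambda-\lambda_c$. Assumption 2 and (1) would give $\lambda_c\le R_2(3D)^\beta\le\gamma\lambda$, contradicting the choice of $\gamma$. So Assumption 2 applies to $y$ and gives $f(y)\ge(1-\gamma)\lambda$. This proves the first statement.

An active bucket contains a location $q$ with $f(q)>(1-4\gamma)\lambda\ge\lambda-\lambda_c$. Either $q\in L$, or $R_1\mathrm{dist}(q,L)^\beta<4\gamma\lambda$. In both cases $\mathrm{dist}(q,L)\le\rho$. ∎

**Theorem 3.** *With probability at least $1-\delta$, the following hold.*

1. *$\mathrm{dist}_{\rm Haus}(C,L)\le2\rho$.*
2. *For each connected component $Z$ of $L$, the set $X\cap\mathcal B(Z,D)$ is nonempty and lies in a single reported cluster $\widehat Z$.*
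3. *If distinct components of $L$ are more than $3\rho$ apart, then the clusters $\widehat Z$ are distinct and $\mathrm{dist}_{\rm Haus}(\widehat Z,Z)\le2\rho$.*

*Proof.* We use the conclusions of Lemma 5. A core point lies in an active bucket, and so is within $\rho+D$ of $L$. A point of $L$ lies in a heavy bucket, and so is within $D$ of a core point. This proves the first claim and the nonemptiness in the second.

The set $Y=\mathcal B(Z,2D)$ is connected. Let $V$ be the finite set of $z$ for which the closure of $Q_1(z)$ meets $Y$. These buckets lie in $\mathcal B(L,3D)$ and are heavy. The grid cubes whose closures contain a given point are connected to one another through shared faces. Thus a partition of $V$ into two nonempty parts with no face edge between them would split $Y$ into two disjoint nonempty closed sets. It follows that $V$ is connected in $G$.

Now let $x\in X\cap\mathcal B(Z,D)$. Its buckets are heavy, so it is core. For every $i$, the bucket $Q_1(h_i(x))$ contains the point $x+(\eta_i-\eta_1)\mathbf 1$, which is in $Y$. Hence $h_i(x)\in V$, whichever index GetCluster selects. This proves the second claim.

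For the third claim, choose for each active bucket $A$ a point $u_A\in L$ within distance $\rho$ of $A$. If $A=Q_i(z)$ and $A'=Q_j(z')$ are active and $\|z-z'\|_\infty\le1$, then
$$\|u_A-u_{A'}\|\le2\rho+3D\le3\rho.$$
Hence the points $u_A$ arising from one component of $G$ all lie in one component of $L$. If $A$ is selected for a point of $X\cap\mathcal B(Z,D)$, then $\mathrm{dist}(u_A,Z)\le\rho+2D\le 3\rho$, so $u_A\in Z$. Therefore $\widehat Z$ determines $Z$, and every point of $\widehat Z$ is within $\rho+D$ of $Z$. Conversely, every point of $Z$ is within $D$ of a data point, which belongs to $\widehat Z$. ∎

**Remark 4 (Accuracy and update time together).** Shin et al. use the same $\varepsilon$ with $\gamma=C_{\delta,n}/\sqrt k$, where $C_{\delta,n}^2=\Theta(d\Lambda)$ for fixed $\delta$. They bound the error of the core set by $2(10\gamma\lambda/R_1)^{1/\beta}$, which exceeds $2\rho$. For fixed $d$ and large $n$, the range of $k$ in their Appendix B implies our conditions. Moreover $s\ge\gamma^2k=C_{\delta,n}^2=\Omega(\Lambda)$, so our update time is $O(d+t)$ throughout that range.

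For fixed $d$ and $\delta$, we may instead take $t=32d$ regular shifts and
$$k=\big\lfloor M(\log n)^{\frac d{2\beta+d}}\,n^{\frac{2\beta}{2\beta+d}}\big\rfloor,\qquad \gamma=\sqrt{2\ln(nt/\delta)/k}.$$
For a small constant $M$ and large $n$, condition (1) holds and the error is $O((\log n/n)^{1/(2\beta+d)})$. This is near-optimal by Theorem 4 of Tsybakov (1997). Since $s=n^{\Omega(1)}$, Theorem 1 gives $O(1)$ expected amortised update time and $O(1)$ query time. The bound of Shin et al. at this $k$ is $\widetilde O(n^{2\beta/(2\beta+d)})$.

### 4.4 Exact Maintenance of the Components of $H$

We now return to the graph $H$ of Definition 4.

**Theorem 4.** *Let $t=O(\log n)$. The set $C$ and the components of $H$ can be maintained, correctly with high probability, with $O(\log n)$ query time and expected amortised update time*
$$O\big(d+\min\{t^2k,\ 2^{O(d)}\}\cdot\Lambda\big).$$
*For fixed $d$ the structure never errs, and its update time is $O(\log n(\log\log n)^2)$ for every $k$.*

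*Proof.* We give two structures and use the faster one. Both keep all bucket counts, so they can test membership in $C$ in $O(t)$ time. Both use Lemma 1 with $b=2$.

The first maintains the incidence graph between core points and nonempty buckets, which has the same components on $C$ as $H$. Each bucket lists its points, and each point counts its heavy buckets. The buckets of a new point are found in $O(d+t)$ expected time, as in Theorem 1. At most $t$ buckets cross the threshold $k$, so at most $tk+1$ points enter or leave $C$. This causes $O(t^2k)$ graph updates.

The second uses a graph on grid cells, as Gan and Tao (2017) do, and needs no fingerprints. Call the buckets of $h_1$ *cells*. The core points of a cell form a clique in $H$. It therefore suffices to maintain the graph $H'$ on the cells containing core points, where two cells are adjacent if some bucket contains a core point of each.

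We have $h_i(x)\in h_1(x)+\{0,1\}^d$. Hence a cell meets at most $2^dt$ buckets, and cells adjacent in $H'$ have indices at $\ell_\infty$ distance one. Define the *type* of $x$ to be the vector whose $j$-th entry counts the indices $i$ with $h_i(x)_j=h_1(x)_j$. Since the shifts are sorted, the cell and the type determine all buckets of $x$. There are at most $t^d$ types.

For each nonempty cell $P$, keep the types present in it, with multiplicities, in a balanced search tree of height $O(d\log t)$. To a type associate the Boolean matrix $\sigma\sigma^{\mathsf T}$, where $\sigma\in\{0,1\}^{2^dt}$ indicates its buckets. Each node stores the entrywise OR of the matrices in its subtree. Since $t=O(w)$, a matrix occupies $O(4^dt)$ words. An update of the tree thus takes $2^{O(d)}t\log t$ time.

Entry $(A,A')$ of the matrix at the root is one exactly when $P\cap A\cap A'$ contains a data point. Let $R_P$ be the OR of the rows indexed by heavy buckets, and let $R_P=0$ if $P$ is empty. Then $R_P$ marks exactly the buckets containing a core point of $P$. So $P$ is a vertex of $H'$ if and only if $R_P\ne0$. Two cells are adjacent if and only if their vectors mark a common bucket.

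An update in $P$ changes only the tree of $P$ and the counts of buckets meeting $P$. It can therefore change $R_{P'}$ only for the $3^d$ cells $P'$ around and including $P$. We recompute these vectors and retest all possible edges at these cells in $2^{O(d)}t$ time. This causes $O(9^d)$ graph updates. The total is $2^{O(d)}(t\log t+\Lambda)=2^{O(d)}\Lambda$. ∎

In fixed dimension this is optimal up to a factor $O((\log\log n)^3)$, in the following sense. The proof is in Appendix C.

**Theorem 5.** *Let $d=3$ and $k\le n^{1-\alpha}$ for a constant $\alpha>0$. Suppose that each of $[0,\varepsilon)$ and $[\varepsilon,2\varepsilon)$ contains a shift. In the cell-probe model with $O(\log n)$-bit words, every Las Vegas structure maintaining the components of $H$ needs $\Omega(\log n/\log\log n)$ expected amortised time for updates or for queries.*

In particular, no such structure attains the constant update and query times of Remark 4 on arbitrary data.

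## 5 DISCUSSION

Theorem 1 answers the question of Shin et al. (2025) about logarithmic factors: all of them can be removed in the range of $k$ where their accuracy guarantee applies. This uses a different rule for connecting core points. For their original rule our bound is nearly tight in fixed dimension. In high dimension it retains the factor $t^2k$, and it can exceed their stated bound by a factor of up to $(\log\log n)^2$ when $d<\Lambda$.

They also ask for a dynamic form of HDBSCAN (Campello et al., 2013). Running Algorithm 1 at the scales $\varepsilon_j=(256d^{3/2})^j\varepsilon_0$ gives a coarse version. By Theorem 2, the clusterings are nested and interleave with the exact DBSCAN clusterings at threshold $k$. The update time is multiplied by the number of scales. We leave open both a finer hierarchy and an empirical evaluation.

## A Proofs of Lemmas 2 and 3

Throughout the appendices, $2\varepsilon=1$.

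*Proof of Lemma 2.* Let $[l_j,r_j]$ be the $j$-th side of the bounding box. A shift $\eta$ splits the set exactly when $\eta\in[-r_j,-l_j)+\mathbb Z$ for some $j$. These shifts form at most $d$ arcs of $\mathbb R/\mathbb Z$, of total length at most $1/32$.

An arc of length $\ell$ contains at most $t\ell+1$ regular shifts, giving at most $t/32+d\le t/16$ in total. For random shifts the expected number is at most $t/32$. By Hoeffding's inequality, it exceeds $t/16$ with probability at most $e^{-2t/32^2}=e^{-t/512}$. ∎

*Proof of Lemma 3.* Take the explicit Margulis–Gabber–Galil graph on $N=\lceil\sqrt t\rceil^2\le4t$ vertices. It is 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2<8$ (Hoory et al., 2006, Section 8). A fixed power of it has constant degree and normalised nontrivial eigenvalues below $1/32$ in absolute value. By the expander mixing lemma, this power has an edge between any two sets of at least $N/32$ vertices.

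Map its vertices onto $[t]$ by any surjection and discard loops and repeated edges. In the resulting graph $K$, any two disjoint sets of at least $t/8$ vertices are joined by an edge.

Let $|I|\ge3t/4$. If every component of $K[I]$ had fewer than $t/8$ vertices, some union of components would have size in $[t/8,t/4)$. It would have no edge to the remaining more than $t/2$ vertices of $I$, which is impossible. So some component has at least $t/8$ vertices. Fewer than $t/8$ vertices of $I$ can lie outside it, and its size therefore exceeds $5t/8$. ∎

## B Deletions Require Replacement Edges

Take $k=1$, $t=2$, $\eta_1\in[0,\frac12)$ and $\eta_2\in[\frac12,1)$. Insert, in this order,
$$p_1=(0,0),\quad p_2=(\tfrac12,0),\quad p_3=(\tfrac12,-\tfrac12),\quad p_4=(0,-\tfrac12).$$
The buckets of $h_1$ hold $\{p_1,p_2\}$ and $\{p_3,p_4\}$. Those of $h_2$ hold $\{p_2,p_3\}$ and $\{p_1,p_4\}$. Thus $H$ is a 4-cycle.

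Algorithm 2 of Shin et al. (2025) links $p_1p_2$, $p_2p_3$ and $p_3p_4$, and rejects $p_1p_4$ because it would close a cycle. Now delete $p_2$. Their unlinking procedure reconnects only the predecessor and successor of a point within a bucket, and each bucket of $p_2$ holds just one other point. No edge is added, so $p_1$ is isolated in the forest although it is adjacent to $p_4$ in $H$. Their Theorem 2 therefore fails under deletions. Theorem 4 above provides the intended guarantee on the components.

## C Proof of Theorem 5

The prefix parity problem is to maintain $m$ bits under flips and to report the parity of any prefix. With $O(\log m)$-bit words it requires $\Omega(\log m/\log\log m)$ amortised time per operation, even with Las Vegas randomisation (Fredman and Saks, 1989; see also Pătraşcu and Demaine, 2006). We realise its reduction to connectivity (Miltersen et al., 1994) inside $H$. Eppstein (1997) gave a related reduction for digital images.

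We use only points of $\frac12\mathbb Z^3$. On these, each hash function equals $\lfloor x\rfloor$ or $\lfloor x+\frac12\mathbf 1\rfloor$, and both cases occur. Identify $x$ with the edge
$$\big\{\lfloor x\rfloor,\ \lfloor x+\tfrac12\mathbf 1\rfloor-\tfrac12\mathbf 1\big\}.$$
This is a bijection onto the edges of the graph on $\mathbb Z^3\cup(\mathbb Z^3+\frac12\mathbf 1)$ with steps $(\pm\frac12,\pm\frac12,\pm\frac12)$. Buckets correspond to vertices, and two points collide exactly when their edges share an endpoint. In the basis $\frac12(-1,1,1)$, $\frac12(1,-1,1)$, $\frac12(1,1,-1)$, this graph is the cubic grid $\mathbb Z^3$ with the additional steps $\pm(1,1,1)$. We use these coordinates from now on.

Place terminals $T_{i,b}=(2i,b,0)$ for $0\le i\le m$ and $b\in\{0,1\}$. For $i<m$, join $T_{i,b}$ to $T_{i+1,b}$ by the straight grid path. Join it to $T_{i+1,1-b}$ by the crossing path through
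$$(2i,b,\zeta),\quad(2i+1,b,\zeta),\quad(2i+1,1-b,\zeta),\quad(2i+2,1-b,\zeta),\qquad \zeta=1-2b.$$
These paths meet only at terminals. Dilate the drawing by two, so that every vertex on it has at least two even coordinates.

Insert one data point for each edge of the drawing. For each vertex $v$ of the drawing, also insert $k$ copies of the point corresponding to the edge $\{v,v+(1,1,1)\}$. The second endpoint has at least two odd coordinates, so this edge is pendant. All buckets on the drawing are now permanently heavy. Every data point is core, and the components of $H$ are those of the set of edges present.

Deleting one point from a path switches that path off. Between layers $i-1$ and $i$, keep only the two straight paths on if bit $i$ is zero, and only the two crossing paths on if it is one. A flip takes four updates. The first $i$ bits have even parity exactly when $T_{0,0}$ and $T_{i,0}$ are connected. Two GetCluster queries on their pendant points decide this.

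The construction has $O(mk)$ points, so we may take $m=\Theta(n/k)=n^{\Omega(1)}$. Over a sequence of at least $n$ operations, the initial insertions add only a constant factor to the number of updates. The lower bound follows. ∎
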